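# An Elementary Proof of the Convergence Rate of Least Absolute Relative Error Regression for Functional Time Series, under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almulhim, Alamari and Laksaci recently stated an almost complete convergence rate for the kernel least absolute relative error (LARE) estimator with strongly mixing functional covariates. We obtain this rate by checking the sign of the empirical score at two deterministic points. The required concentration is proved directly, and the only fact borrowed from mixing theory is the classical covariance inequality. We make explicit two conditions that the original proof needs but its statement omits. The population score must have positive slope at its zero, and the exponent $\eta$ in the bandwidth condition must exceed $2/(a+1)$, where $a$ is the mixing exponent. Counterexamples show that the statement is false if either condition is dropped, and that the numerator $2$ cannot be replaced by a smaller absolute constant. Under the slope condition and for every $\eta>0$, the same proof gives the rate in probability, and an almost complete rate with one additional term.

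**Keywords:** functional data; relative error; weighted median; strong mixing; almost complete convergence; kernel method

**MSC:** 62G08; 62G20; 62R10; 60E15

## 1. Introduction

When a real response is predicted from a curve, it is often natural to measure the error relative to the size of the response. Minimizing the absolute relative error leads to a weighted median, which has no linear expression in the data. This paper shows that its convergence rate under strong mixing nevertheless has a short proof.

Kernel methods for functional covariates are presented in [1]. Absolute relative errors were used for linear regression in [2] and for multiplicative models in [3], and ref. [4] treated functional regression under squared relative error. Almost complete rates for robust kernel estimators with strongly mixing functional data appear in [5]. The functional LARE estimator was studied for independent observations in [6], and for strongly mixing observations by Almulhim, Alamari and Laksaci [7].

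Our subject is Theorem 1 of [7], and the argument given there is the only earlier one that we know. It derives a Bahadur representation from a lemma of [6]. This requires uniform control of the score over an interval, obtained with a grid, and a separate bound on the score at the estimator. The stochastic terms are handled by truncation and repeated use of the Fuk–Nagaev inequality for mixing sequences [8, Theorem 6.2], whose proof rests on coupling.

The proof below uses none of these steps. Convexity reduces the theorem to the sign of the score at two points. The geometric mean of two covariance bounds controls the variance of the score. Markov's inequality, applied to two products of mean one, then gives concentration.

These ideas have precedents. Trapping an estimator between two points where a monotone score has opposite signs is classical; see Huber [9], Serfling [10, Section 2.3] and, for convex criteria, Hjort and Pollard [11]. Our Lemma A1 is an elementary bound of Fuk–Nagaev type, proved with Bernstein's alternating blocks. Conditioning each block on the past two blocks earlier, in place of coupling, is used by Dedecker and Merlevède [12]. The products of mean one are the usual exponential martingale device, as in Freedman [13].

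The statement printed in [7] is false without two further conditions, both of which its proof needs. We identify them in Section 3 and prove the announced rate under them. We also give counterexamples showing that neither can be omitted. The counterexamples play no part in the proof of the rate.

Section 2 describes the data and the estimator, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the whole proof, and Appendix C contains the counterexamples.

## 2. Functional Framework

### 2.1. Data

Let $X_i=(\mathcal F_i,\mathcal R_i)$, $i\ge1$, be random pairs, each distributed as $(\mathcal F,\mathcal R)$. They take values in $\mathfrak S\times\mathbb R$, where $(\mathfrak S,D)$ is a semi-metric space. Write $\mathcal A_i^j=\sigma(X_i,\dots,X_j)$.

**Definition 1.** The strong mixing coefficients of the sequence are
$$\alpha(k)=\sup_{i\ge1}\,\sup\big\{|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')| : A\in\mathcal A_1^i,\ A'\in\mathcal A_{i+k}^\infty\big\}.$$

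As in [1], $W_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|W_n|>Mu_n)<\infty$ for some constant $M$.

### 2.2. Model and Estimator

Fix $F\in\mathfrak S$ and a neighborhood $\mathcal V_F$ of $F$. The LARE regression at $F$ is the minimizer, assumed unique,
$$RE(F)=\arg\min_r\ \mathbb E\big[\,|\mathcal R|^{-1}|\mathcal R-r|\ \big|\ \mathcal F=F\big].$$
Given a kernel $\mathbf Q$ and bandwidths $f=f_n\to0$, put $\mathbf Q_i=\mathbf Q(D(F,\mathcal F_i)/f)$. The estimator $\widehat{RE}(F)$ is any measurable minimizer of
$$\mathcal L_n(r)=\sum_{i=1}^n\mathbf Q_i\,|\mathcal R_i|^{-1}|\mathcal R_i-r|.$$
Dividing by $\sum_i\mathbf Q_i$, as in [7], does not change the minimizers. If all weights vanish, the estimator may take any value.

## 3. Main Asymptotic Result

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $r$. Let $B(F,f)=\{F':D(F,F')<f\}$, and define
$$U_1(r,F')=\mathbb E\big[|\mathcal R|^{-1}\mathbf 1_{\{\mathcal R\le r\}}\mid\mathcal F=F'\big],\qquad U_2(r,F')=\mathbb E\big[|\mathcal R|^{-1}\mathbf 1_{\{\mathcal R\ge r\}}\mid\mathcal F=F'\big].$$
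The population score is $G(r)=U_1(r,F)-U_2(r,F)$. The assumptions of [7] are as follows.

**(RE1)** $\mathcal P_F(f):=\mathbb P(\mathcal F\in B(F,f))$ is positive for $f>0$ and tends to $0$ as $f\to0$.

**(RE2)** For $\gamma=1,2$, the function $U_\gamma$ is continuously differentiable in $r$. There is $b_\gamma>0$ such that $|U_\gamma(r,F_1)-U_\gamma(r,F_2)|\le C\,D(F_1,F_2)^{b_\gamma}$ for all $r$ and all $F_1,F_2\in\mathcal V_F$.

**(RE3)** For every $q\ge2$, $\mathbb E[|\mathcal R|^{-q}\mid\mathcal F]\le C(q,F)<\infty$ almost surely on $\{\mathcal F\in\mathcal V_F\}$.

**(RE4)** $\alpha(k)\le Ck^{-a}$. For all $i\ne j$, we have $\mathbb E[\mathcal R_i\mathcal R_j\mid\mathcal F_i,\mathcal F_j]\le C$ and
$$\mathbb P\big(\mathcal F_i\in B(F,f),\ \mathcal F_j\in B(F,f)\big)=\mathcal Q_F(f)>0.\tag{1}$$

**(RE5)** $\mathbf Q$ is measurable and $c\,\mathbf 1_{(0,1)}\le\mathbf Q\le C\,\mathbf 1_{(0,1)}$.

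**(RE6)** Put $\Phi_F(f)=\max(\mathcal P_F^2(f),\mathcal Q_F(f))$. For some $\eta>0$, some $p\ge2$ and all large $n$,
$$c\,n^{\frac{2(2-a)}{a+1}+\eta}\le\Phi_F(f)\le n^{\frac{2a}{(2-a)p}},\qquad a>\max\Big(2+\frac1{2b_2},\ \frac p{2b_2},\ \frac{4p+1+\sqrt{24p+1}}{p-1}\Big).$$

We also state explicitly the slope condition.

**(RE7)** $\beta:=G'(RE(F))>0$.

The rate of interest is
$$\rho_n=f^{b_1}+f^{b_2}+\sqrt{\frac{\Phi_F^{1/2}(f)\log n}{n\,\mathcal P_F^2(f)}}.$$

### Discussion of the Assumptions

*Reading of the original statement.* In [7, (4)] a plus sign is missing between the last two terms; the lemmas of that paper give the sum $\rho_n$. We have corrected a misprint in the limit in (RE1), and written the almost sure bound (RE3) in the local form needed for the variance estimate of [7].

*The two further conditions.* Condition (RE7) is required in [7, (A2)], and the final Bahadur representation there divides by this slope. Next, inserting (RE6) into [7, (A9)] gives the bound $n^{-1/2-(a+1)\eta/4}$ times a positive power of $\log n$. This bound is summable, as that proof requires, exactly when $\eta>2/(a+1)$.

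*The joint probabilities.* Letting $|i-j|\to\infty$ in (1) shows that $\mathcal Q_F=\mathcal P_F^2$; a similar observation is made in [14]. Then (RE6) gives
$$n\,\mathcal P_F(f)\ge c\,n^{3/(a+1)+\eta/2},\tag{2}$$
so the rates in Theorem 1 tend to zero. It is more usual to let $\mathcal Q_F(f)$ be the supremum over $i\neq j$ of the probabilities in (1). We cover this version too. In that case we assume that the rate tends to zero, which [7, (A1)–(A2)] also needs.

*What is not used.* We need neither the bound on $\mathbb E[\mathcal R_i\mathcal R_j\mid\mathcal F_i,\mathcal F_j]$ nor the upper bound on $\Phi_F(f)$. From the condition on $a$ we use only its consequence $a>4$.

**Theorem 1.** *Assume (RE1)–(RE7).*

*(i) If $\eta>2/(a+1)$, then*
$$|\widehat{RE}(F)-RE(F)|=O(f^{b_1})+O(f^{b_2})+O_{a.co.}\Bigg(\sqrt{\frac{\Phi_F^{1/2}(f)\log n}{n\,\mathcal P_F^2(f)}}\Bigg).\tag{3}$$

*(ii) For every $\eta>0$, the error is $O_{\mathbb P}(\rho_n)$. It is also $O_{a.co.}\big(\rho_n+n^{s-1}/\mathcal P_F(f)\big)$ whenever $2/(a+1)<s\le3/(a+1)$.*

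*Each conclusion also holds in the supremum version of (RE4), provided that the rate appearing in it tends to zero.*

**Proposition 1.** *Neither of the two further conditions can be omitted from part (i).*

*(a) There is an i.i.d. model satisfying (RE1)–(RE6), with $\eta>2/(a+1)$ and $RE(F)$ unique, in which the error is not $O_{\mathbb P}(\rho_n)$.*

*(b) For every $\tau\in(0,2)$, there is a strictly stationary model satisfying (RE1)–(RE7), for some $a$ and some $\eta>\tau/(a+1)$, in which (3) fails.*

## 4. Conclusions and Prospects

Under the slope condition and $\eta>2/(a+1)$, the rate announced in [7] follows from one deviation bound used at two points. No expansion of the estimator and no uniform estimate of the score is needed.

Proposition 1(b) shows that $2$ is the best numerator valid for all mixing exponents. We do not determine the exact threshold for each fixed $a$.

## Appendix A

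Table A1 lists the abbreviations used in the proofs. We set $\operatorname{sign}(0)=0$.

**Table A1.** Notation for the proofs.

| Symbol | Meaning |
|---|---|
| $\theta$, $\hat\theta$ | $RE(F)$ and $\widehat{RE}(F)$ |
| $P$, $\psi$ | $\mathcal P_F(f)$ and $\Phi_F^{1/2}(f)$, so that $P\le\psi\le1$ and $\mathcal Q_F(f)\le\psi^2$ |
| $T_i(r)$ | $\mathbf Q_i\,\lvert\mathcal R_i\rvert^{-1}\operatorname{sign}(r-\mathcal R_i)$ |
| $S_n(r)$ | the empirical score $\sum_{i=1}^nT_i(r)$ |

We quote the covariance inequality of Ibragimov and Davydov [15, Theorem A.5 and Corollary A.2]. If $2<q\le\infty$, $\xi$ is $\mathcal A_1^i$-measurable and $\xi'$ is $\mathcal A_{i+k}^\infty$-measurable, then
$$|\operatorname{Cov}(\xi,\xi')|\le8\,\alpha(k)^{1-2/q}\,\|\xi\|_q\|\xi'\|_q.\tag{A1}$$

**Lemma A1.** *For $1\le i\le n$, let $Z_i$ be a centered, square-integrable function of $X_i$. Suppose that $\sum_{i,j}|\operatorname{Cov}(Z_i,Z_j)|\le v$. Then, for every $x>0$ and every integer $\ell\ge1$,*
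$$\mathbb P\Big(\sum_{i=1}^nZ_i>v+2x+1\Big)\le2e^{-x}+8e\,\frac n\ell\,\alpha(\ell)+\sum_{i=1}^n\mathbb P(Z_i>1/\ell).$$

**Proof.** Cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Let $H_j$ be the sum of the $Z_i$ over block $j$, and put
$$Y_j=e^{\min(H_j,1)},\qquad\mu_j=\mathbb E[Y_j\mid H_1,\dots,H_{j-2}],\qquad\Delta=\sum_j|\mu_j-\mathbb EY_j|,$$
where $\mu_j=\mathbb EY_j$ for $j\le2$. Since $e^{\min(u,1)}\le1+u+u^2$ for all real $u$, we have $\mathbb EY_j\le1+\mathbb EH_j^2$. Hence
$$\sum_j\log\mu_j\le\sum_j(\mu_j-1)\le v+\Delta.$$
We now discard three events.

1. By successive conditioning, the product of $Y_j/\mu_j$ over odd $j$ has mean one, and so does the product over even $j$. The probability that either exceeds $e^x$ is at most $2e^{-x}$.
2. For $j\ge3$, inequality (A1) with $q=\infty$ gives
$$\mathbb E|\mu_j-\mathbb EY_j|=\operatorname{Cov}\big(\operatorname{sign}(\mu_j-\mathbb EY_j),\,Y_j\big)\le8e\,\alpha(\ell).$$
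There are at most $n/\ell$ such $j$, so $\mathbb P(\Delta>1)\le8e(n/\ell)\alpha(\ell)$.
3. The probability that some $H_j$ exceeds $1$ is at most $\sum_i\mathbb P(Z_i>1/\ell)$.

Outside these events,
$$\sum_iZ_i=\sum_j\log Y_j\le2x+\sum_j\log\mu_j\le2x+v+1.\qquad\square$$

## Appendix B. Proof of Theorem 1

The score $S_n(r)$ is a subgradient of $\mathcal L_n$ at $r$, that is, $\mathcal L_n(u)\ge\mathcal L_n(r)+(u-r)S_n(r)$ for all $u$. Therefore
$$S_n(r_-)<0<S_n(r_+)\quad\Longrightarrow\quad r_-\le\hat\theta\le r_+.\tag{A2}$$
It is thus enough to control the score at a deterministic point. Throughout, $n$ is large enough that $B(F,f)\subset\mathcal V_F$.

**Lemma A2.** *Assume (RE3)–(RE5), with either version of (RE4) and with $a>4$. Let $\nu>0$ and $s>(1+\nu)/(a+1)$, and put $t_n=\sqrt{n\psi\log n}+n^s$. There is a constant $C_0$ such that*
$$\sup_r\ \mathbb P\big(|S_n(r)-\mathbb ES_n(r)|>C_0t_n\big)=O(n^{-\nu}).$$

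**Proof.** Write $T_i=T_i(r)$. By (RE3) and (RE5), $\mathbb E|T_i|^q\le C_qP\le C_q\psi$ for every $q\ge1$.

Let $i\ne j$. The product $T_iT_j$ vanishes outside an event of probability at most $\psi^2$. Hölder's inequality and (A1) with $q=4$ give, respectively,
$$|\operatorname{Cov}(T_i,T_j)|\le\|T_1\|_4^2\,\psi+\|T_1\|_1^2\le C\psi^{3/2},\qquad|\operatorname{Cov}(T_i,T_j)|\le C\psi^{1/2}|i-j|^{-a/2}.$$
The geometric mean of these bounds is $C\psi|i-j|^{-a/4}$. Since $a>4$ and $\operatorname{Var}T_i\le C\psi$,
$$\sum_{i,j\le n}|\operatorname{Cov}(T_i,T_j)|\le Cn\psi.$$

For each choice of sign, we may therefore apply Lemma A1 with
$$Z_i=\pm\frac{\log n}{t_n}(T_i-\mathbb ET_i),\qquad v=C\log n,\qquad x=\nu\log n,\qquad\ell=\big\lceil n^{(1+\nu)/(a+1)}\big\rceil.$$
The threshold $v+2x+1$ is at most $C_0\log n$, and the first two terms of the bound are $O(n^{-\nu})$. By Markov's inequality, the third is at most $C_q'\,n\,(\ell n^{-s}\log n)^q$. Since $s>(1+\nu)/(a+1)$, this is also $O(n^{-\nu})$ for a large fixed $q$. $\square$

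**Completion of the proof.** Take $\nu$ and $s$ as in Lemma A2, and suppose that
$$\delta_n:=f^{b_1}+f^{b_2}+\frac{t_n}{nP}=\rho_n+\frac{n^{s-1}}P\longrightarrow0.$$
Conditioning on $\mathcal F_1$ and using (RE2), we obtain, uniformly in $r$,
$$\frac{\mathbb ES_n(r)}{n\,\mathbb E\mathbf Q_1}=\frac{\mathbb E\big[\mathbf Q_1\,(U_1-U_2)(r,\mathcal F_1)\big]}{\mathbb E\mathbf Q_1}=G(r)+O(f^{b_1}+f^{b_2}).$$
Also $\mathbb E\mathbf Q_1\ge cP$ by (RE1) and (RE5). Lemma A2 therefore provides a constant $C_1>0$ such that
$$\sup_r\ \mathbb P\Big(\Big|\frac{S_n(r)}{n\,\mathbb E\mathbf Q_1}-G(r)\Big|>C_1\delta_n\Big)=O(n^{-\nu}).\tag{A3}$$

The function $G$ is a continuous subgradient of the population loss, hence its derivative, so $G(\theta)=0$. Put $r_\pm=\theta\pm2C_1\delta_n/\beta$. By (RE7), for large $n$ we have $G(r_-)<-C_1\delta_n$ and $G(r_+)>C_1\delta_n$. Applying (A3) at these two points, and then (A2), gives
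$$\mathbb P\big(|\hat\theta-\theta|>2C_1\delta_n/\beta\big)=O(n^{-\nu}).\tag{A4}$$

Now take $s=\frac3{2(a+1)}+\frac\eta4$. The lower bound in (RE6) says that $n^s\le C\sqrt{n\psi}$, so $\delta_n=O(\rho_n)$. This tends to zero by (2), or by assumption in the supremum version. Thus (A4) holds for every
$$0<\nu<s(a+1)-1=\frac12+\frac{(a+1)\eta}4.$$
If $\eta>2/(a+1)$, we can choose $\nu>1$. The probabilities are then summable, which proves (i). For arbitrary $\eta>0$, the choice $\nu=1/2$ proves the first claim of (ii).

Finally, if $2/(a+1)<s\le3/(a+1)$, then $\delta_n\to0$ for the same reason, and some $\nu>1$ is admissible. So (A4) proves the second claim of (ii). $\square$

## Appendix C. Proof of Proposition 1

In both examples, $\mathfrak S=[0,1]$ with the usual distance, $F=0$ and $\mathbf Q=\mathbf 1_{(0,1)}$. The covariates are pairwise independent, so (1) holds with $\mathcal Q_F=\mathcal P_F^2$. Each response is independent of its covariate and has a continuous density supported in $[1,3]$. Hence (RE2) holds with $b_1=b_2=1$, and so do all the moment conditions. In (RE6) we take $p=2$, so the condition on $a$ reads $a>16$.

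**Proof of (a).** Take i.i.d. pairs, with $\mathcal F$ uniform and with the density of $\mathcal R$ proportional to $r(r-1)(r-2)^2(3-r)$ on $[1,3]$. Let $f_n=n^{-2/3}$. Then (RE1)–(RE6) hold with $a=17$ and $\eta=1/3$, and $\rho_n\asymp n^{-1/6}\sqrt{\log n}$.

On $[1,3]$, the derivative $G'$ is proportional to $(r-1)(r-2)^2(3-r)$, which is symmetric about $2$. So $\theta=2$ is the unique minimizer, and $G(2+u)=O(|u|^3)$.

Fix $M>0$ and let $r=2+M\rho_n$. Then $S_n(r)$ is a sum of i.i.d. terms bounded by $1$. Its mean is $O(n^{1/3}\rho_n^3)=o(1)$, and its variance is of order $n^{1/3}$. The Lindeberg central limit theorem gives $\mathbb P(S_n(r)<0)\to1/2$. On that event $\hat\theta\ge\theta+M\rho_n$. Since $M$ is arbitrary, the error is not $O_{\mathbb P}(\rho_n)$. $\square$

**Proof of (b).** We superpose independent layers, in the spirit of the counterexamples to the central limit theorem in [16,17]. Each layer occasionally produces a long run of identical observations near $F$. Fix an integer $d\ge14$ with $2(d-13)/(d+3)>\tau$, and set
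$$a=2d-3,\qquad f_n=n^{-(d+1)/(d+3)},\qquad L_k=2^k,\qquad\pi_k=L_k^{-d}.$$
Let $g(r)=6(r-1)(2-r)$ on $[1,2]$.

*Step 1: One layer.* Fix $k\ge1$, and write $L=L_k$ and $\pi=\pi_k$. Attach the following independent inputs to each site $i\in\mathbb Z$:

- a flag, present with probability $1/L$;
- a Bernoulli($\pi$) variable $\zeta_i$;
- a mark $V_i$ with density $g$;
- an auxiliary uniform variable.

A *cell* is an interval of $L$ sites of which the first, and only the first, is flagged. Distinct cells are disjoint. A site outside the cells is *active* if $\zeta_i=1$. On each cell, the set of active sites is the whole cell with probability $\pi^2$, each given singleton with probability $\pi-\pi^2$, and empty otherwise. A fully active cell is called a *burst*. All sites of a burst take the mark of its first site, and other sites keep their own marks.

Both this law on a cell and the product Bernoulli law give mass at least $1-L\pi$ to the empty set, and at least $\pi-L\pi^2$ to each singleton. Their total variation distance is therefore at most $L^2\pi^2$. We generate the active set of a cell by a maximal coupling with its variables $\zeta_i$, using the auxiliary variable of its first site.

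The resulting layer is stationary and has three properties:

- Given the flags, each site is active with probability $\pi$, and any two sites are both active with probability $\pi^2$.
- The activity and mark of site $i$ depend only on inputs at distance less than $L$ from $i$.
- This activity and mark differ from $(\zeta_i,V_i)$ with probability at most $2L^2\pi^2$.

*Step 2: The process.* Take the layers independent. Add an independent layer $0$, in which all sites are active and the marks are i.i.d. with density $g$. Let $K_i$ be the largest $k$ such that $i$ is active in layer $k$. It is almost surely finite, since $\sum_k\pi_k<\infty$. Put $\mathcal F_i=\pi_{K_i}$, and let $\mathcal R_i$ be the mark of $i$ in layer $K_i$.

The covariates are pairwise independent. Given all flags and activities, each response has density $g$. Thus $\theta\in(1,2)$ and $\beta=2g(\theta)/\theta>0$.

Moreover, $\mathcal P_F(f)\asymp f$ as $f\to0$. This gives (RE1), and it gives (RE6) with
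$$\eta=\frac4{d+3}-\frac6{a+1},\qquad(a+1)\eta=\frac{2(d-13)}{d+3}>\tau.$$
The remaining parts of (RE6) hold because $a\ge25$ and $2(d+1)/(d+3)>a/(a-2)$.

*Step 3: Mixing.* Fix $l\ge1$. In layer $0$, and in every layer with $2L_k\le l$, the sites $i\le0$ are independent of the sites $i\ge l$. In each other layer, reset the sites $-L_k<i\le L_k$ to $(\zeta_i,V_i)$. The two sides then depend on disjoint sets of inputs, so they are independent.

The reset changes layer $k$ with probability at most $4L_k^3\pi_k^2=4L_k^{-a}$. Hence
$$\alpha(l)\le3\sum_{k:\,2L_k>l}4L_k^{-a}\le Cl^{-a}.$$
All of (RE1)–(RE7) are now verified.

*Step 4: An isolated burst.* Fix $M>0$, let $n$ be large, and put $J=[\theta-M\rho_n,\theta+M\rho_n]$. Let $k$ be the least index with $\pi_k<f_n$, so that $\mathbf Q_i=\mathbf 1_{\{K_i\ge k\}}$. Write $L=L_k$, $\pi=\pi_k$ and $m=nf_n=n^{2/(d+3)}$. Then
$$n\pi\asymp m,\qquad L\asymp m^{(d+1)/(2d)},\qquad\rho_n\asymp\sqrt{(\log n)/m}.$$
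In particular $L=O(m)$, and the quantities $n\pi^2$, $L\pi$ and $m\rho_n/L$ tend to zero.

For an interval $I\subset\{1,\dots,n\}$ of length $L$, let $A_I$ be the event that $I$ is a burst of layer $k$. Its probability is $\pi^2L^{-1}(1-1/L)^{L-1}\ge\pi^2/(eL)$. Let $A_I'\subset A_I$ be the event that, in addition:

1. no other burst of layer $k$ meets $\{1,\dots,n\}$;
2. no site of $I$ is active in a layer above $k$;
3. fewer than $L/2$ sites $i\in\{1,\dots,n\}\setminus I$ satisfy $K_i\ge k$ and $\mathcal R_i\in J$.

Conditioning on $A_I$ does not affect the other layers. Given $A_I$, a site outside $I$ is still active in layer $k$ with probability $\pi$, and it lies in a burst of that layer with probability at most $\pi^2$. By union bounds and Markov's inequality, the three requirements fail with conditional probabilities $O(n\pi^2)$, $O(L\pi)$ and $O(m\rho_n/L)$, uniformly in $I$. Thus $\mathbb P(A_I')\ge\pi^2/(2eL)$ for large $n$. By requirement 1, the events $A_I'$ are disjoint.

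*Step 5: The burst displaces the estimator.* Let $V$ be the input mark of the first site of $I$ in layer $k$, and condition on all other inputs. They determine whether $A_I'$ occurs. On $A_I'$, they also determine every response outside $I$, while all $L$ responses in $I$ equal $V$.

Let $w_-$, $w_0$ and $w_+$ be the sums of the weights $\mathbf Q_i/\mathcal R_i$ over the observations outside $I$ whose responses lie below, in and above $J$, respectively. By requirement 3, the weight of the burst satisfies $L/V\ge L/2>w_0$.

If $w_+\ge w_-$ and $V$ lies above $J$, then more than half of the total weight lies above $J$. Every minimizer of $\mathcal L_n$ is a weighted median, so $\hat\theta\notin J$. The same holds if $w_-\ge w_+$ and $V$ lies below $J$. As $J$ shrinks to $\theta\in(1,2)$, each of these two positions of $V$ has probability bounded away from zero.

Summing over the $n-L+1$ intervals $I$, we obtain, for all large $n$,
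$$\mathbb P\big(|\hat\theta-\theta|>M\rho_n\big)\ge c\,\frac{n\pi^2}L\ge c'\,\frac{m^2}{nL}\ge\frac{c''}n.$$
The series diverges for every $M$, so (3) fails. $\square$
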